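# On deconvolving a density supported on a known contour

Claude

*Autonomous unpublished manuscript*

*Mathematics Subject Classification.* 62G07, 62G20, 32U15, 41A10.

*Key words and phrases.* adaptive estimation, algebraic curves, deconvolution, Gevrey classes, minimax risk, singular support.

**Abstract**

We study pointwise estimation of a density carried by a known closed plane contour and observed with bivariate Gaussian errors. The minimax risk was previously known for the circle. We find its exact asymptotics over Sobolev balls for algebraic contours and for contours whose radial function is entire of finite order. The optimal estimators do not use the smoothness of the density. The rate depends on the contour: arbitrarily close to the circle there are smooth convex contours on which the rate is the square of that for the circle. No contour does better at all points.

## 1 Introduction

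Let $\rho$ be a known positive continuous function on $\mathbb T=\mathbb R/2\pi\mathbb Z$, and let $\Gamma$ be the contour traced by $\gamma(\varphi)=\rho(\varphi)(\cos\varphi,\sin\varphi)$. We observe
$$Y_j=\gamma(\varphi_j)+w_j,\qquad j=1,\dots,n. \tag{1}$$
The angles $\varphi_j$ have an unknown density $x$, the errors $w_j$ are $\mathcal N(0,\sigma^2I)$ with known $\sigma>0$, and all these variables are independent. The functional of interest is the value $x(\varphi_0)$ at a given point.

For $x=\sum_l x_le^{il\varphi}$ put $|x|_\beta^2=2\pi\sum_l|l|^{2\beta}|x_l|^2$. Let $W_\beta(M)$ be the set of densities with $|x|_\beta\le M$, where $\beta>1/2$ and $M>0$. The maximal risk of an estimator and the minimax risk are
$$\mathcal R_n[\hat x;\varphi_0]=\sup_{x\in W_\beta(M)}\mathbb E|\hat x-x(\varphi_0)|^2,\qquad \mathcal R_n(\varphi_0)=\inf_{\hat x}\mathcal R_n[\hat x;\varphi_0].$$
Discarding the frequencies above $N$ produces a maximal squared bias asymptotic to
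$$\psi(N)=\frac{M^2}{\pi(2\beta-1)}\,N^{-(2\beta-1)}.$$
We therefore call $N_n$ the *resolution* at $\varphi_0$ if $\mathcal R_n(\varphi_0)\sim\psi(N_n)$.

For the circle, Goldenshluger (2002) obtained exact minimax asymptotics. There the resolution is
$$k_n=\ln n/\ln\ln n .$$
The same quantity governs deconvolution on an interval [Meister (2007)], and on a circle with unknown radius and noise law [Capitao-Miniconi & Gassiat (2022)].

Model (1) with a general contour is the motivating example of Goldenshluger & Pereverzev (2001). They pass to an integral operator with kernel $J_0(t\rho(\varphi))$ and bound the risk under smoothness assumptions in the Hilbert scale generated by that operator. This does not determine $\mathcal R_n$. Their operator sees only the law of $\rho(\varphi_j)$, and it has a nontrivial kernel for every smooth $\rho$, since a periodic function takes each regular value in its range at least twice.

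We ask whether the contour affects the rate at all. Since $\Gamma$ is known, one might expect a smooth deformation of the circle to change only constants. The answer is different.

| Contour | Resolution |
|---|---|
| algebraic of degree $d$ | $\omega(\varphi_0)k_n$, where $\omega$ has mean $d/2$ |
| $\rho$ entire of finite order | $\ln n/(2h_n)$, with $h_n$ defined in (4) |
| for instance $\rho=e^{a\cos\varphi}$, $a\ne0$ | $\ln n/(2\ln\ln\ln n)$ |
| best in the Gevrey class $G^s$, $1\le s<2$ | $\asymp(\ln n)^s$ |
| best of all contours, attained in $G^2$ | $\asymp k_n^2$ |

In the last two rows a contour is judged by its worst point. To our knowledge, none of these results was known for a non-circular contour.

Several ingredients come from earlier work. Unbiased estimation by adding imaginary noise is taken from Stefanski (1989). Lower bounds by matching moments are standard [e.g., Lepski, Nemirovski & Spokoiny (1999)]. The contrast between algebraic and transcendental sets in polynomial inequalities goes back to Sadullaev (1983) and to Bos, Levenberg, Milman & Taylor (1995), whose dimension count we use in Theorem 3.2. Coman & Poletsky (2007) prove such inequalities on graphs of entire functions. Altschuler & Parrilo (2021) use dimension counts to approximate the Gaussian kernel on varieties. The Gevrey index 2 appears in Coman, Levenberg & Poletsky (2005), who show that graphs of smaller index are pluripolar. Here we need an approximation statement that these inequalities and counts do not provide: every frequency up to the resolution must be reproduced on $\Gamma$ by a polynomial of controlled size.

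Section 2 lists the assumptions and three quoted results. The estimator and the theorems are in Section 3, examples in Section 4, and proofs in Section 5.

## 2 Complex analytic setup

Throughout, $L=\ln n$, $R=\sqrt L$ and $B=\{z\in\mathbb C^2:|z|\le R\}$. The maxima of $|P|$ over $\Gamma$ and $B$ are denoted by $\|P\|_\Gamma$ and $\|P\|_B$. We write $\zeta=\varphi+iy$ for a complex angle, and $t=e^{i\zeta}$. Three kinds of contours will be considered.

**(A)** The function $\rho$ is real analytic, and $Q\circ\gamma\equiv0$ for a real polynomial $Q$ of degree $d$, irreducible over $\mathbb C$.

Let $\mathcal X$ be the compact Riemann surface of the curve $Q=0$, and let $\mathcal X_0$ be its finite part. The map $\gamma$ identifies a thin strip $|y|<\delta_0$ with a neighbourhood of $\Gamma$ in $\mathcal X_0$. Let $V$ be the Green function of $\Gamma$. It is continuous on $\mathcal X_0$, zero on $\Gamma$, harmonic elsewhere, and equal to $\ln|z|+O(1)$ at infinity.

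Every component of $\mathcal X\setminus\Gamma$ contains a point at infinity, since otherwise $\operatorname{Im}z$ would vanish on it. Hence $V>0$ off $\Gamma$. By conjugation symmetry, reflection and Hopf's lemma,
$$V(\varphi+iy)=\omega(\varphi)|y|+O(y^2) \tag{2}$$
with $\omega$ positive and analytic. Green's formula gives $\int_{\mathbb T}\omega=\pi d$. If $F$ is holomorphic on $\mathcal X_0$ and $F=O(|z|^k)$ at infinity, the maximum principle gives
$$|F|\le\|F\|_\Gamma\,e^{kV}. \tag{3}$$

**(E)** The function $\rho$ is entire, and $m(h):=\max_\varphi|\rho(\varphi+ih)|\le\exp(Ce^{Ch})$ for some $C$ and all $h\ge0$.

This covers $\rho=F(\cos\varphi,\sin\varphi)$ with $F$ entire of finite order. The function $\ln m$ is even and convex. For large $n$ we define $h_n>0$ by
$$e^{h_n}m(h_n)=\sqrt{\ln n}. \tag{4}$$

**(G)** The function $\rho$ belongs to the Gevrey class $G^s$, that is, its Fourier coefficients satisfy $|\rho_l|\le C\exp(-c|l|^{1/s})$.

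The class $G^1$ consists of the real analytic functions. Gevrey classes are closed under composition and under inversion of diffeomorphisms [Komatsu (1979)].

We shall use three known results.

**Lemma 2.1** [Hörmander (1990, Theorem 4.4.2)] *Let $\Phi$ be plurisubharmonic on a pseudoconvex domain in $\mathbb C^2$, and let $\eta$ be a $\bar\partial$-closed $(0,1)$-form with $\int|\eta|^2e^{-2\Phi}<\infty$. Then $\eta=\bar\partial v$ for some $v$ with*
$$\int|v|^2e^{-2\Phi}(1+|z|^2)^{-2}\le\int|\eta|^2e^{-2\Phi}.$$

**Lemma 2.2** [Demailly (1982)] *Let $\mathcal X$ be a compact Riemann surface with area form $dS$ and canonical bundle $K$. Let $\mathcal L$ be a line bundle with a possibly singular Hermitian metric such that the curvature current of $\mathcal L\otimes K^{-1}$ is at least $dS$. Then every square integrable $\mathcal L$-valued $(0,1)$-form $\eta$ equals $\bar\partial v$ with $\|v\|_{L^2}\le C\|\eta\|_{L^2}$, where $C$ is absolute.*

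**Lemma 2.3** [Beurling; see Garnett & Marshall (2005, Section III.9)] *For a continuum $\mathcal C$ in the open unit disc, let $u_{\mathcal C}$ be the continuous function that equals $1$ on $\mathcal C$, vanishes on the unit circle, and is harmonic elsewhere in the disc. If $\mathcal C$ contains $0$ and a point of modulus $a>0$, then $u_{\mathcal C}(t)\ge u_{[0,a]}(-|t|)$.*

## 3 Adaptive estimator

For a polynomial $P$ on $\mathbb C^2$ put $\tilde P(z)=\mathbb EP(z+iw')$, where $w'\sim\mathcal N(0,\sigma^2I)$. Then $\tilde P(Y_j)$ is an unbiased estimate of $\int x\,P\circ\gamma$.

Call a quantity *negligible* if it is $O(L^{-p})$ for every $p$. Call a family of polynomials depending on $n$ *estimable* if, uniformly over the family and for large $n$,
$$\deg P\le L/\sqrt{\ln L}\quad\text{and}\quad n^{-1/2}\|P\|_B\ \text{ is negligible}. \tag{5}$$

Let $E_\nu(\varphi)=\cos^{2\nu}((\varphi-\varphi_0)/2)$. An integer sequence $N\to\infty$ with $N\le L^2$ is *attainable at $\varphi_0$* if, for $\nu=0$ or $\nu=N$, there are estimable polynomials $P_l$, $|l|\le N$, such that
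$$\max_{l,\varphi}\big|P_l(\gamma(\varphi))-E_\nu(\varphi)e^{il(\varphi-\varphi_0)}\big|\ \text{ is negligible}. \tag{6}$$
The corresponding estimator is
$$\hat x=\operatorname{Re}\frac1{2\pi n}\sum_{j=1}^n\sum_{|l|\le N}\tilde P_l(Y_j). \tag{7}$$
Once their existence is known, the $P_l$ can be found by finite dimensional convex minimization. Neither $\beta$ nor $M$ enters the construction. We call an estimator *sharp adaptive* if $\mathcal R_n[\hat x;\varphi_0]\sim\mathcal R_n(\varphi_0)$ for all $\beta>1/2$ and $M>0$.

### 3.1 Algebraic contours

**Theorem 3.1** *Let (A) hold and $\nabla Q(\gamma(\varphi_0))\ne0$. Then*
$$\mathcal R_n(\varphi_0)\sim\frac{M^2}{\pi(2\beta-1)}\Big(\frac{\ln\ln n}{\omega(\varphi_0)\ln n}\Big)^{2\beta-1},$$
*and an estimator of the form (7) is sharp adaptive. The lower bound holds without the condition on $\nabla Q$.*

**Theorem 3.2** *Let $\rho\in C^\infty$, and suppose that no nonzero polynomial vanishes on $\Gamma$. Then for every $b>0$ there is an arc on which*
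$$\limsup_{n\to\infty}\mathcal R_n(\varphi_0)/\psi(bk_n)\le1 .$$

Thus an analytic contour is algebraic if and only if $\inf_{\varphi_0}\liminf_n\mathcal R_n(\varphi_0)/\psi(k_n)>0$.

### 3.2 Entire contours

**Theorem 3.3** *Let (E) hold. Then at every point $\varphi_0$*
$$\mathcal R_n(\varphi_0)\sim\frac{M^2}{\pi(2\beta-1)}\Big(\frac{2h_n}{\ln n}\Big)^{2\beta-1},$$
*and an estimator of the form (7) is sharp adaptive.*

Unless $\rho$ is a trigonometric polynomial, $h_n=o(\ln\ln n)$. The rate is then faster than on the circle at every point. In Theorems 3.1 and 3.3 the asymptotics do not depend on $\sigma$.

### 3.3 The most favourable contours

Put $N_n(s)=(\ln n)^s$ for $1\le s<2$, and $N_n(2)=k_n^2$.

**Theorem 3.4** *The following hold for large $n$, with $c,C>0$ independent of $n$ and $\varphi_0$.*

*(i) If $\rho\in G^s$ and $1\le s<2$, then $\mathcal R_n(\varphi_0)\ge c\,\psi(N_n(s))$ for all $\varphi_0$.*

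*(ii) For every contour, $\mathcal R_n(\varphi_0)\ge c\,\psi(k_n^2)$ on a set of angles of measure at least $\pi$, which may depend on $n$.*

*(iii) Let $1\le s\le2$. Every $C^\infty$-neighbourhood of the constant $1$ contains a function $\rho\in G^s$ for which estimators independent of $\beta$ and $M$ satisfy*
$$\sup_{\varphi_0}\mathcal R_n[\hat x;\varphi_0]\le C\,\psi(N_n(s)).$$

The contours in (iii) are constructed explicitly, and we make no claim about a typical smooth contour. Exact asymptotics for analytic contours satisfying neither (A) nor (E) are not obtained here.

## 4 Examples

**Example 1** For the ellipse $(a\cos\theta,b\sin\theta)$ we have $V=|\operatorname{Im}\theta|$. Hence $\omega=d\theta/d\varphi=\rho^2/(ab)$.

**Example 2** Let $\rho$ be a trigonometric polynomial of degree $d_0$. On the complex curve, $z_1\pm iz_2=\rho t^{\pm1}$. A point with $z_1^2+z_2^2\neq0$ therefore determines $t$ up to sign. Both signs occur only where $\rho(\zeta)+\rho(\zeta+\pi)=0$, which happens at finitely many points, none of them real.

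So $\mathcal X$ is the $t$-sphere, all points of $\Gamma$ are regular, and $V=(d_0+1)|y|$. Theorem 3.1 gives the resolution $(d_0+1)k_n$. This agrees with Theorem 3.3, because $h_n\sim\ln L/(2d_0+2)$.

**Example 3** For $\rho=e^{a\cos\varphi}$ with $a\neq0$ we have $m(h)=e^{|a|\cosh h}$. Hence, however small $a$ is,
$$\mathcal R_n(\varphi_0)\sim\frac{M^2}{\pi(2\beta-1)}\Big(\frac{2\ln\ln\ln n}{\ln n}\Big)^{2\beta-1}.$$
For $\rho=\sum_le^{-\tau l^2+il\varphi}$ we have $\ln m(h)\sim h^2/(4\tau)$, and the resolution is $\ln n/\sqrt{8\tau\ln\ln n}$.

**Example 4** The bound in Theorem 3.4(ii) can fail at a single point, where the rate may even be polynomial. Let $\delta_j=2^{-2^j}$, $j\ge1$, and replace each arc $\delta_j\le\varphi\le2\delta_j$ of the unit circle by its chord. The resulting contour is convex. Let $\ell_j$ be the signed distance to the line of the $j$th chord, nonnegative on $\Gamma$, and put
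$$P=(1-z_1^2-z_2^2)\prod_{i<j}\ell_i .$$
Then $P\circ\gamma$ is nonnegative and vanishes outside $[0,2\delta_j]$. On the $j$th chord, $\ell_i\ge\cos(\delta_i/2)-\cos\delta_i\ge\delta_i^3$ for $i<j$. Since $\prod_{i<j}\delta_i\ge\delta_j$, we get $\int P\circ\gamma\ge c\delta_j^6$.

Take the largest $j$ with $\delta_j\ge n^{-1/24}$. Then $\delta_j<n^{-1/48}$ and $\|P\|_B=n^{o(1)}$. Estimate $x(0)$ by the sample mean of $\tilde P/\int P\circ\gamma$. By Lemma 5.1 below, the variance is at most $n^{-1/2+o(1)}$. For $\beta\ge1$ the squared bias is at most $2M^2\delta_j$. Thus $\mathcal R_n(0)=O(n^{-1/48})$.

## 5 Proofs

Below, $n$ is large and $\epsilon>0$ is small and fixed. The letters $c,C$ denote positive constants that may change from line to line. They may depend on $\epsilon$, but not on $n$ or on the frequency $l$. When a single point is considered, we rotate the plane so that $\varphi_0=0$.

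### 5.1 Two statistical lemmas

**Lemma 5.1** *If $\deg P\le L/\sqrt{\ln L}$, then $\mathbb E\tilde P(Y_1)=\int x\,P\circ\gamma$ and $\mathbb E|\tilde P(Y_1)|^2\le2\|P\|_B^2$. If $N$ is attainable at $\varphi_0$, then the estimator (7) satisfies $\mathcal R_n[\hat x;\varphi_0]\le(1+o(1))\psi(N)$ for all $\beta$ and $M$.*

**Proof** The law of $w_1+iw'$ is invariant under multiplication by $e^{i\alpha}$. Hence $\mathbb EP(z+w_1+iw')=P(z)$. If $k=\deg P$, the maximum principle on complex lines gives
$$|P(z)|^2\le\|P\|_B^2\max(1,|z|^2/L)^k\le\|P\|_B^2\exp(k|z|^2/L).$$
Since $k/L\to0$, the moment bound follows from Jensen's inequality.

The variance of (7) is therefore negligible. Write $E_\nu(\varphi)=\mathbb Ee^{i\xi\varphi}$, where $\xi+\nu$ is binomial with parameters $2\nu$ and $1/2$. Up to a negligible term,
$$\mathbb E\hat x=\sum_l\lambda_lx_l,\qquad\lambda_l=\mathbb P\{|l+\xi|\le N\}.$$
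By Hoeffding's inequality, $1-\lambda_l\le2e^{-\sqrt N}$ for $|l|\le N':=N-N^{3/4}$. The other frequencies contribute to the bias at most $\sum_{|l|>N'}|x_l|$. By the Cauchy–Schwarz inequality, the square of this sum is at most $(1+o(1))\psi(N)$. ∎

For Theorems 3.1 and 3.3 we shall attain a fraction $1-O(\epsilon)$ of the claimed resolution. For each $\epsilon$, the negligible quantities in (5) and (6) will eventually be below $e^{-\sqrt L}$. Letting $\epsilon$ tend to zero slowly with $n$ then gives a single estimator for all $\beta$ and $M$.

Let $\bar\gamma$ be the mean of $\gamma$ over $\mathbb T$, and put
$$\mathcal K(\varphi,\varphi')=\exp\{\sigma^{-2}(\gamma(\varphi)-\bar\gamma)\cdot(\gamma(\varphi')-\bar\gamma)\},\qquad \mathcal I(g)=\iint\mathcal K(\varphi,\varphi')g(\varphi)g(\varphi')\,d\varphi\, d\varphi'.$$

**Lemma 5.2** *Let real functions $g$, depending on $n$, satisfy $\int g=0$, $|g|_\beta\le M$, $\|g\|_\infty\to0$ and $n\mathcal I(g)\to0$. Then*
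$$\mathcal R_n(\varphi_0)\ge(1-o(1))g(\varphi_0)^2 .$$
*The condition on $\mathcal I(g)$ holds if $g$ is orthogonal to $P\circ\gamma$ for all $P$ of degree at most $\lceil(1+\epsilon)k_n\rceil$.*

**Proof** Let $p_0$ and $p_\pm$ be the densities of $Y_1$ when $x=1/2\pi$ and $x=1/2\pi\pm g$. Let $p_*$ be the $\mathcal N(\bar\gamma,\sigma^2I)$ density. Jensen's inequality gives $p_0\ge cp_*$, and Gaussian integration gives $\int(p_\pm-p_0)^2/p_*=\mathcal I(g)$. Consequently
$$\chi^2(p_\pm^{\otimes n},p_0^{\otimes n})\le e^{Cn\mathcal I(g)}-1\to0 .$$
The total variation distance $\Delta$ between $p_+^{\otimes n}$ and $p_-^{\otimes n}$ thus tends to zero. The average of the two risks of any estimator is at least $(1-\Delta)g(\varphi_0)^2$.

For the last assertion, expand the exponential in $\mathcal K$. With $k=\lceil(1+\epsilon)k_n\rceil$ this gives $\mathcal I(g)\le\sum_{j>k}C^j/j!=n^{-1-\epsilon+o(1)}$. ∎

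Let $g_N$ be the positive multiple of $\sum_{|l|>N}|l|^{-2\beta}e^{il\varphi}$ with $|g_N|_\beta=M$. Then $g_N(0)^2\sim\psi(N)$. The Fourier coefficients of $g_N$ are nonnegative, and their sum $g_N(0)$ tends to zero.

We also use the following fact.

**(J)** A fixed $C^\infty$ function on a smooth contour is approximated, with negligible error, by polynomials of degree at most $\sqrt L$ with $\|P\|_B=n^{o(1)}$.

To see this, extend the function to a square and apply Jackson's theorem. The approximants are bounded on the square, so Bernstein's growth inequality gives $\|P\|_B\le(CR)^{2\sqrt L}$.

### 5.2 Algebraic contours

**Proof of Theorem 3.1** Put $\omega_0=\omega(0)$. We have $|\cos(\zeta/2)|^2=1-\sin^2(\varphi/2)+\sinh^2(y/2)$. Together with (2), this gives, for $|\varphi|\le\pi$ and small $|y|$,
$$|E_N(\zeta)|\le e^{N(y^2-\varphi^2/10)},\qquad \big|V(\zeta)-\omega_0|y|\big|\le C|y|(|\varphi|+|y|). \tag{8}$$

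$1^0$. *Lower bound.* Let $k=\lceil(1+\epsilon)k_n\rceil$ and $N=\lceil(1+\epsilon)\omega_0k\rceil$. Suppose $\deg P\le k$ and $l>N$. In $\int(P\circ\gamma)E_Ne^{il\varphi}d\varphi$, move the path of integration to a height $y>0$. By (3) and (8), the integrand is at most $\|P\|_\Gamma$ times
$$\exp\{-\epsilon\omega_0ky+Cky(|\varphi|+y)-N\varphi^2/10\}\le\exp\{-\epsilon\omega_0ky+C'ky^2\}.$$
For a small fixed $y$ this is at most $e^{-ck}$. The case $l<-N$ is symmetric. Therefore
$$\Big|\int g_NE_N\,P\circ\gamma\Big|\le Ce^{-ck}\|P\|_\Gamma. \tag{9}$$

Let $\Pi$ be the $L^2$ projection of $g_NE_N$ on $\{P\circ\gamma:\deg P\le k\}$. By (3) and Cauchy's estimates on discs of radius $1/k$, we have $\|\Pi^{(j)}\|_\infty\le C_jk^j\|\Pi\|_\infty$. The case $j=1$ implies $\|\Pi\|_\infty^2\le Ck\|\Pi\|_2^2$. On the other hand, (9) gives $\|\Pi\|_2^2\le Ce^{-ck}\|\Pi\|_\infty$. Thus $\Pi$ and each of its derivatives are exponentially small in $k$.

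With $\xi$ as in Lemma 5.1,
$$|g_NE_N|_\beta\le\mathbb E|g_Ne^{i\xi\varphi}|_\beta\le M\,\mathbb E(1+|\xi|/N)^\beta=M(1+o(1)).$$
Lemma 5.2 therefore applies to $g_NE_N-\Pi$ multiplied by a factor $1-o(1)$. It yields $\mathcal R_n(0)\ge(1-o(1))\psi(N)$.

$2^0$. *Approximation on $\mathcal X$.* Now let $k=\lfloor(1-\epsilon)k_n\rfloor$, $N=\lfloor(1-\epsilon)\omega_0k\rfloor$ and $|l|\le N$. Choose orthogonal coordinates in which $Q$ contains the monomial $z_2^d$ and $\partial_2Q(\gamma(0))\ne0$. Near $\zeta=0$ put
$$f=E_Ne^{il\zeta}/(\partial_2Q\circ\gamma).$$
By (8), $|f|e^{-kV}\le Ce^{-ck(|y|+\varphi^2)}$ on a small fixed disc about $0$. Let $\chi$ be a smooth cut-off function supported in that disc and equal to $1$ near $0$. Then $|f\bar\partial\chi|e^{-kV}\le Ce^{-ck}$.

Let $D$ be the polar divisor of $z$ on $\mathcal X$. The weight $e^{-2V}$ defines a metric of nonnegative curvature on $\mathcal O(D)$. Since $\deg D>0$, there is also a smooth metric $e^{-2V_0}$ of positive curvature, and $V_0-V$ is bounded. For a large fixed integer $b$, Lemma 2.2 applies to $\mathcal O((k+b)D)$ with the metric $e^{-2kV-2bV_0}$. We obtain $v$ with
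$$\bar\partial v=f\bar\partial\chi,\qquad\int|v|^2e^{-2(k+b)V}dS\le Ce^{-ck}.$$
On a disc $\Delta$ of radius $1/k$ centred on $\Gamma$, the function $kV$ is bounded. By the Cauchy–Pompeiu formula, at the centre
$$|v|\le Ck\|v\|_{L^2(\Delta)}+Ck^{-1}\sup_\Delta|\bar\partial v|\le Ce^{-ck}.$$
Thus $F=\chi f-v$ is a holomorphic section of $\mathcal O((k+b)D)$, bounded on $\Gamma$ uniformly in $n$ and $l$. On $\Gamma$, the product $F\,\partial_2Q$ differs from $E_Ne^{il\varphi}$ by at most $Ce^{-ck}$. By (3), $|F|\le C^k(1+|z|)^{k+b}$.

$3^0$. *Extension to $\mathbb C^2$.* For all but finitely many $z_1$, there are $d$ points $p\in\mathcal X_0$ with first coordinate $z_1$, and their second coordinates are the distinct roots of $Q(z_1,\cdot)$. These roots satisfy $|z_2(p)|\le C(1+|z_1|)$. Put
$$P_l(z_1,z_2)=\sum_pF(p)\,\frac{Q(z_1,z_2)}{z_2-z_2(p)}.$$
This function is holomorphic off finitely many lines and is bounded by $C^k(1+|z|)^{k+b+d}$. So it is a polynomial of degree at most $k+b+d$. On the curve it equals $F\,\partial_2Q$. Finally,
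$$\ln\|P_l\|_B\le\tfrac12k\ln L+O(k)=(1-\epsilon+o(1))L/2 .$$
Hence $N$ is attainable, and Lemma 5.1 completes the proof. ∎

**Proof of Theorem 3.2** Fix an even integer $D$. The restrictions to $\Gamma$ of real polynomials of degree at most $D$ form a space of dimension greater than $D^2/2$. So some such polynomial $P$ with $\|P\|_\Gamma=1$ vanishes at $D^2/2$ equally spaced angles. By the mean value theorem, $|(P\circ\gamma)'|\ge D^2/2\pi$ at some point, and there $|P|<1$. On an open arc around that point, $\alpha=\arccos(P\circ\gamma)$ is smooth and $|\alpha'|\ge D^2/7$.

Let $\varphi_0$ lie in this arc. Choose smooth functions $\chi,\chi_1$ supported in the arc, with $\chi=1$ near $\varphi_0$ and $\chi_1=1$ on the support of $\chi$. Put $j_*=\lfloor k_n/2D\rfloor$ and $N=\lfloor j_*D^2/28\rfloor$.

For $|l|\le2N$, expand $\chi e^{il\varphi}$, as a function of $\alpha\in[0,\pi]$, in a series $\sum_jc_j\cos j\alpha$. Since $|l\,d\varphi/d\alpha|\le j_*/2$, repeated integration by parts gives $|c_j|\le C_pj^{-p}$ for $j>j_*$ and every $p$. Hence, on all of $\mathbb T$, $\chi e^{il\varphi}$ differs negligibly from
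$$\chi_1\sum_{j\le j_*}c_j\cos(j\arccos P).$$
The sum is a polynomial of degree at most $k_n/2$. Its maximum on $B$ is at most $(CR^D)^{j_*}=n^{1/4+o(1)}$. Replace $\chi_1$ by a polynomial using (J).

For $|l|\le N$, the function $E_Ne^{il\varphi}$ differs negligibly from $\chi E_Ne^{il\varphi}$, which is an average of the functions just approximated. So $N\sim Dk_n/56$ is attainable, and $D$ is arbitrary. ∎

### 5.3 Entire contours

**Proof of Theorem 3.3** Put $N_n=L/2h_n$. By Example 2 we may assume that $\rho$ is not a trigonometric polynomial. Since $m(h)\ge|\rho_l|e^{|l|h}$ for every $l$, we then have $h_n=o(\ln L)$. Also $h_n\to\infty$. Thus $k_n=o(N_n)$ and $N_n=o(L)$.

$1^0$. *Lower bound.* We have $|\gamma(\zeta)|\le e^{|y|}m(|y|)$. By (4) and the convexity of $\ln m$, it follows that $|\gamma|^2\le CL^{1-\epsilon}$ for $|y|\le(1-\epsilon)h_n$. Hence the $(l,l')$ Fourier coefficient of $\mathcal K$ is at most
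$$\exp\{CL^{1-\epsilon}-(1-\epsilon)h_n(|l|+|l'|)\}.$$
For $N=\lceil(1+2\epsilon)N_n\rceil$ we get $n\mathcal I(g_N)\to0$, and Lemma 5.2 applies.

For the upper bound we work in complex polar coordinates $(t,r)$, in which $z_1\pm iz_2=rt^{\pm1}$. Set
$$h=(1+\epsilon)h_n,\quad H=h+4\ln\ln L,\quad A=(1-\epsilon)L/2,\quad p=\sqrt L,\quad\mu=L/(\ln L)^2 .$$
Note that $p=o(\mu)$ and $\mu=o(N_n)$.

$2^0$. *A harmonic measure.* By convexity, $m(h)\ge R^{1+\epsilon-o(1)}>2R$. Take a component of $\{|\rho|>2R\}$ that meets the line $y=h$. It lies in $y>1$, and by the maximum principle it is unbounded above. Its closure $\mathcal C$ in the $t$-plane is therefore a continuum containing $0$ and a point of modulus $a=e^{-h}$.

Put $u(\zeta)=u_{\mathcal C}(e^{i\zeta})$ for $y\ge0$, and extend by $u(\bar\zeta)=u(\zeta)$. Then $0\le u\le1$, and $u$ is subharmonic where $|\rho|<2R$. By the maximum principle, $u\le|y|$ for $|y|\le1$.

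The Green function $g$ of $\mathbb C\setminus[0,a]$ satisfies $g(-|t|)=2\operatorname{arsinh}\sqrt{|t|/a}$. Its minimum on the unit circle is $g(1)=2\operatorname{arcosh}\sqrt{1/a}$. Hence $u_{[0,a]}\ge1-g/g(1)$, and Lemma 2.3 gives
$$u(\zeta)\ge1-\frac{\operatorname{arsinh}e^{(h-|y|)/2}}{\operatorname{arcosh}e^{h/2}} .$$
In particular,
$$u\ge\frac{|y|-o(1)}{h}\ \text{ for }|y|\le1,\qquad 1-u\le(\ln L)^{-2}\ \text{ for }|y|=H. \tag{10}$$

$3^0$. *The weight.* On the pseudoconvex domain $\mathcal D=\{t\ne0,\ |r|<R\}$ put
$$\Phi_0=\max\{A(u(\zeta)-1),\ p\ln|r-\rho(\zeta)|\}.$$
Where $|\rho|<2R$, both entries are plurisubharmonic. Where $|r-\rho|>1$, the second entry is the larger. These two open sets cover $\mathcal D$, so $\Phi_0$ is plurisubharmonic.

By (10), $\Phi_0>-\mu$ for $|y|=H$. Since $H=o(\ln L)$, assumption (E) gives $\ln m(H+1)\le L^{o(1)}$. Hence $\Phi_0<\mu$ for $|y|\le H+1$. Put $\ell=\mu(2|y|-2H-1)$, which equals $-\mu$ at $|y|=H$ and $\mu$ at $|y|=H+1$. It follows that
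$$\Phi_1=\begin{cases}\Phi_0,&|y|\le H,\\ \max\{\Phi_0,\ell\},&H\le|y|\le H+1,\\ \ell,&|y|\ge H+1\end{cases}$$
is plurisubharmonic.

Let $\iota(t,r)=(-t,-r)$; this map does not change $z$. Our weight is $\Phi=A+\Phi_1+\Phi_1\circ\iota$. It satisfies
$$\Phi\le A+2\mu(1+2|y|). \tag{11}$$

Fix $\delta\in(0,1)$ such that $\operatorname{Re}\rho>2\delta$ for $|y|\le\delta$, and let
$$\mathcal U=\{|y|<\delta,\ |r-\rho(\zeta)|<\delta\}.$$
On $\mathcal U$ we have $\operatorname{Re}r>\delta$ and $3\delta\le|r+\rho(\zeta+\pi)|\le C$. Hence $\Phi_1\circ\iota=O(p)$ there, and
$$\Phi=\max\{Au,\ A+p\ln|r-\rho|\}+O(p)\quad\text{on }\mathcal U. \tag{12}$$

$4^0$. *The $\bar\partial$-problem.* Let $|l|\le(1-3\epsilon)N_n$, $\kappa=\lceil5\mu\rceil$ and $f=t^lr^{-2\kappa}$. On $\mathcal U$, $|f|\le e^{|ly|+O(\mu)}$. Fix a smooth function $\chi$ supported in $\mathcal U$ and equal to $1$ where $|y|\le\delta/2$ and $|r-\rho|\le\delta/2$.

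On the support of $\bar\partial\chi$ there are two cases. If $|r-\rho|\ge\delta/2$, then $\Phi\ge A-O(p)$. If $|y|\ge\delta/2$, then (10) and (12) give $\Phi\ge(1-2\epsilon)N_n|y|-o(N_n)$. In both cases $|f|e^{-\Phi}\le e^{-cN_n}$. Lemma 2.1 provides $v$ such that $G=\chi f-v$ is holomorphic on $\mathcal D$ and
$$\int_{\mathcal D}|v|^2e^{-2\Phi}(1+|t|^2+|r|^2)^{-2}\le e^{-cN_n}. \tag{13}$$

Let $\Gamma^*=\{(e^{i\varphi},\rho(\varphi))\}$. Consider a ball of radius $e^{-2\sqrt L}$ centred on $\Gamma^*$. In it $v$ is holomorphic, $Au\le1$, and $A+p\ln|r-\rho|<0$. So $\Phi=O(p)$ there by (12). The mean value inequality and (13) give
$$|v|\le e^{O(\sqrt L)-cN_n/2}\quad\text{on }\Gamma^*.$$
Since $\Phi$ is $\iota$-invariant, the same bound holds on $\iota\Gamma^*$, near which $\chi=0$. Therefore
$$|G+G\circ\iota-f|\le e^{-cN_n}\quad\text{on }\Gamma^*. \tag{14}$$

$5^0$. *Return to Cartesian coordinates.* We have $|\chi f|\le e^{o(L)}$. Use (11), (13) and the mean value inequality on bidiscs of radii $|t|/2$ and $R/2$. This gives
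$$|G|\le e^{A+O(\mu)+(4\mu+1)|y|}\qquad\text{for }|r|\le R/2 .$$
By Cauchy's estimates,
$$G=\sum_{|q|\le\kappa}\sum_{j\ge0}c_{qj}t^qr^j,\qquad|c_{qj}|\le e^{A+O(\mu)}(2/R)^j .$$
In $G+G\circ\iota$ only the terms with $q+j$ even remain. On $\Gamma^*$, the terms with $j>3k_n$ contribute at most $e^{A-3L/2+o(L)}$. Define
$$P_l=2\sum_{\substack{|q|\le\kappa,\ j\le3k_n\\ q+j\text{ even}}}c_{qj}\,(z_1+iz_2)^{\kappa+(j+q)/2}(z_1-iz_2)^{\kappa+(j-q)/2}.$$
The exponents are nonnegative integers, and the product of the two powers equals $r^{2\kappa}t^qr^j$. On $\Gamma^*$ we have $r^{2\kappa}=e^{O(\mu)}$. So (14) gives
$$|P_l\circ\gamma-e^{il\varphi}|\le e^{-cN_n}.$$
The degree of $P_l$ is at most $2\kappa+3k_n$, and
$$\|P_l\|_B\le e^{A+O(\mu)}C^{k_n}R^{2\kappa}=n^{(1-\epsilon)/2+o(1)}.$$
Hence $\lfloor(1-3\epsilon)N_n\rfloor$ is attainable with $\nu=0$, and Lemma 5.1 applies. ∎

### 5.4 The most favourable contours

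**Proof of Theorem 3.4(i) and (ii)** If $\rho\in G^s$, then $\mathcal K$ is of class $G^s$ on $\mathbb T^2$. Hence $\mathcal I(g)\le Ce^{-cN^{1/s}}$ for every translate $g$ of $g_N$. Take $N$ to be a large multiple of $L^s$. Lemma 5.2 then gives (i).

For (ii) let $N=\lceil8k_n^2\rceil$. Consider the real trigonometric polynomials of degree at most $N$ that are orthogonal to all $P\circ\gamma$ with $\deg P\le\lceil2k_n\rceil$. They form a subspace of codimension at most $(2N+1)/4$. Let $K$ be its $L^2$ reproducing kernel, and put $K_0=(2N+1)/2\pi$.

The function $K_0-K(\varphi,\varphi)$ is nonnegative, and its integral is at most $\pi K_0/2$. So $K(\varphi_0,\varphi_0)\ge K_0/2$ on a set of measure at least $\pi$. For such $\varphi_0$ put
$$g=MN^{-\beta}K(\cdot,\varphi_0)/\sqrt{K(\varphi_0,\varphi_0)} .$$
Then $|g|_\beta\le M$, $\|g\|_\infty^2\le M^2N^{-2\beta}K_0\to0$, and $g(\varphi_0)^2\ge M^2N^{-2\beta}K_0/2$. Lemma 5.2 gives (ii). ∎

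For (iii) we perturb the doubling relation $q_{j+1}=q_j^2-2$, satisfied by $q_j=2\cos2^j\theta$, by a small term containing $q_{j+2}$. The perturbed relation can be solved for $q_{j+2}$. The frequency still doubles at every step, while the degree doubles only at every second step.

Let $I=[-2,2]$, $T(u)=u^2-2$ and $\mathcal E(b)=\{2\cos\alpha:|\operatorname{Im}\alpha|<b\}$. The ellipse $\mathcal E(b)$ contains the disc $|u|<2\sinh b$, and $T(\mathcal E(b))=\mathcal E(2b)$.

**Lemma 5.3** *Let $\Psi$ be holomorphic in $\mathcal E(b)$ and real on $I$. Suppose that $\Psi(\pm2)=\pm2$ and $|\Psi'-1|\le\eta/10$, where $\eta\le1/4$. Then $\Psi$ is injective and*
$$\mathcal E((1-\eta)b)\subset\Psi(\mathcal E(b))\subset\mathcal E((1+\eta)b).$$

**Proof** The ellipse is convex. Hence $\Psi$ is injective, and both quotients $(2\pm\Psi(u))/(2\pm u)$ are within $\eta/10$ of $1$. On the strip $|\operatorname{Im}\alpha|<b$ define $\tilde\alpha$ by $\tilde\alpha(0)=0$ and
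$$\tilde\alpha'(\alpha)=\Psi'(u)\Big(\frac{4-u^2}{4-\Psi(u)^2}\Big)^{1/2},\qquad u=2\cos\alpha .$$
Then $\Psi(2\cos\alpha)=2\cos\tilde\alpha$ on $[0,\pi]$, and so on the whole strip. Moreover $|\tilde\alpha'-1|\le\eta$, and $\tilde\alpha$ is real on the real axis. Thus $\tilde\alpha$ is open and bi-Lipschitz, and it multiplies imaginary parts by factors in $[1-\eta,1+\eta]$. This gives the second inclusion. It also shows that the image of $\tilde\alpha$ is open and relatively closed in the strip of half-width $(1-\eta)b$, which gives the first. ∎

**Proof of Theorem 3.4(iii)** Let $\tau_j=\exp(-a2^{j/s})$, where $a$ is a large constant.

$1^0$. *The recursion.* For each $J\ge0$ put $F_J^J=T$. For $j=J-1,\dots,0$ define
$$\Psi_j^J(u)=u+\tau_j(2-F^J_{j+1}(u)),\qquad F_j^J=(\Psi_j^J)^{-1}\circ T .$$
By downward induction, $F_j^J$ maps $I$ into $I$, sends $\pm2$ to $2$, and has derivative bounded by $8$. Indeed, if this holds for $j+1$, then $\Psi_j^J$ fixes $\pm2$ and has derivative at least $1/2$.

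Let $J'>J$. In the uniform norm on $I$,
$$\|F_J^{J'}-F_J^J\|\le4\tau_J,\qquad\|F_j^{J'}-F_j^J\|\le2\tau_j\|F_{j+1}^{J'}-F_{j+1}^J\|\quad(j<J).$$
So the limits $F_j=\lim_JF_j^J$ exist, and $\|F_j-F_j^J\|\le4\tau_J$ for $j\le J$.

Starting from $q_0=q_0^J\in I$, put $q_{j+1}=F_j(q_j)$ and $q^J_{j+1}=F_j^J(q_j^J)$. Then $|q_j-q_j^J|\le8^J\tau_J$ for $j\le J$, and
$$q_{j+2}=2+\tau_j^{-1}(q_{j+1}-T(q_j)). \tag{15}$$

$2^0$. *Complex estimates.* Fix $J$, and put $H=2^{J/s}$ and $\eta_j=2^{-j-2}$. Define
$$b_J=H,\quad2b_j=(1-\eta_j)b_{j+1};\qquad b_J'=H/4,\quad2b_j'=(1+\eta_j)b_{j+1}' .$$
Since $s\ge1$ and $\sum\eta_j=1/2$,
$$2^{j-J}H/4\le b_j'\le2^{j-J}H/2\le b_j\le2^{j/s}.$$

We claim that $F_j^J$ is holomorphic in $\mathcal E(b_j)$, with $|(F_j^J)'(u)|\le4|u|$. This is clear for $j=J$. If it holds for $j+1$, then in $\mathcal E(b_{j+1})$
$$|(\Psi_j^J)'-1|\le8\exp\{-(a-2)2^{j/s}\}\le\eta_j/10,$$
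provided $a$ is large. Lemma 5.3 shows that $(\Psi_j^J)^{-1}$ is holomorphic in $\mathcal E(2b_j)$, with derivative bounded by $2$. This proves the claim for $j$. The same lemma gives
$$\Psi_j^J(\mathcal E(b_{j+1}'))\subset\mathcal E(2b_j'). \tag{16}$$

$3^0$. *The contour.* The function $F_0^J$ is bounded by an absolute constant in $\mathcal E(b_0)$, and $b_0\ge2^{-J-1}H$. For $2^J\le|l|<2^{J+1}$, the $l$th Fourier coefficient of $F_0(2\cos\theta)$ is therefore at most $4\tau_J+Ce^{-H/2}$. Thus $F_0(2\cos\theta)\in G^s$, with bounds uniform in $a$. Since $\|F_0-T\|\le4\tau_0$, this function tends to $2\cos2\theta$ in $C^\infty$ as $a\to\infty$.

The function $2-F_0(2\cos\theta)$ is even and vanishes at $0$ and $\pi$, so these zeros are at least double. Hence
$$\lambda(\theta)=\frac{2-F_0(2\cos\theta)}{4\sin^2\theta}$$
belongs to $G^s$ and tends to $1$ in $C^\infty$. Let $\Gamma$ be the curve
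$$\theta\mapsto\big(\cos\theta,\ \sqrt{\lambda(\theta)}\,\sin\theta\big).$$
For large $a$, its polar angle $\varphi(\theta)$ is a $G^s$ diffeomorphism. Its radial function belongs to $G^s$ and lies in the prescribed neighbourhood of $1$. Fix such an $a$.

With $q_0=2\cos\theta$, we have $q_0=2z_1$ and $q_1=2-4z_2^2$ on $\Gamma$. By (15), every $q_j$ is the restriction of a polynomial of degree at most $2^{\lceil j/2\rceil}$. The numbers $\Lambda_j=\ln(2+\|q_j\|_B)$ satisfy
$$\Lambda_{j+2}\le\max(\Lambda_{j+1},2\Lambda_j)+C2^{j/s}.$$
By induction, $2^{-j/2}\Lambda_j\le C\ln L+C\sum_{i<j}2^{i(1/s-1/2)}$. Consequently
$$\sum_{j<J}\deg q_j\le C2^{J/2},\qquad\sum_{j<J}\Lambda_j\le C\{2^{J/2}(\ln L+J)+2^{J/s}\}. \tag{17}$$

$4^0$. *Approximation.* Let $0\le l\le2^{J-2}$. Let $f$ be the polynomial with $f(2\cos\theta)=\cos l\theta$, or the one with $f(2\cos\theta)=\sin l\theta/\sin\theta$. In either case $|f|\le2^Je^{H/8}$ in $\mathcal E(b_0')$.

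Any bounded holomorphic function $g$ in $\mathcal E(b_j')$ can be written as
$$g(u)=g_0(T(u))+u\,g_1(T(u)),$$
with $g_0,g_1$ holomorphic in $\mathcal E(2b_j')$. By the maximum principle, both are bounded by $\max(1,1/(2b_j'))\sup|g|\le2^{J+1}\sup|g|$. Moreover $T(q_j^J)=\Psi_j^J(q_{j+1}^J)$. By (16), the functions $g_0\circ\Psi_j^J$ and $g_1\circ\Psi_j^J$ are holomorphic in $\mathcal E(b'_{j+1})$, so the step can be repeated. After $J$ steps,
$$f(q_0)=\sum_{S\subset\{0,\dots,J-1\}}f_S(q_J^J)\prod_{j\in S}q_j^J,\qquad|f_S|\le e^{CJ^2+H/8}\ \text{ in }\mathcal E(H/4).$$
This ellipse contains the disc of radius $2\sinh(H/4)$. The Schwarz lemma therefore gives $|f_S-f_S(0)|\le e^{CJ^2-H/8}$ on $I$. Put
$$P=\sum_Sf_S(0)\prod_{j\in S}q_j .$$
Since $|q_j-q_j^J|\le8^Je^{-aH}$, we obtain $|P-f(q_0)|\le e^{CJ^2-H/8}$ on $\Gamma$.

$5^0$. *The estimator.* Take the largest $J$ with $2^J\le c_0N_n(s)$, where $c_0>0$ is small. Then $J=O(\ln L)$ and $H\ge ck_n$, so the error in $4^0$ is negligible. By (17), $\deg P=O(k_n)$ and
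$$\ln\|P\|_B\le(Cc_0^{1/s}+o(1))L\le L/4 .$$
This approximates $\cos l\theta$ by estimable polynomials. For $\sin l\theta$, multiply the approximant of $\sin l\theta/\sin\theta$ by $z_2$ and by the approximant of $\lambda^{-1/2}$ given by (J).

The proof of Lemma 5.1 with $\nu=0$ now applies to the parameter $\theta$, with $N=2^{J-2}\asymp N_n(s)$, uniformly in the point of estimation. The density of $\theta$ is $x(\varphi(\theta))\varphi'(\theta)$. Its seminorm $|\cdot|_\beta$ is at most $C(M+1)$, because $\varphi(\cdot)$ is a fixed smooth diffeomorphism. Dividing the resulting estimator by $\varphi'(\theta_0)$, where $\varphi(\theta_0)=\varphi_0$, proves (iii). ∎
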